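# Compositional Planning Using Mutually Recursive Option Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An option model can be built from other option models, which can be built from it in turn. In this paper we ask when such options can all be optimal at once, if each has its own subgoal and a given deterministic termination condition. The answer is a dichotomy, which holds both when options can start anywhere and when each can start only in the region where it runs. If options that can start in a common state always have nested regions, then a deterministic solution exists and can be found in polynomial time. For every other pattern of overlap, it is PPAD-complete to find a solution with a small constant error, and NP-hard to decide whether a deterministic solution exists. Hardness holds for any fixed rational discount factor in $(0,1)$, in deterministic MDPs without rewards. We also determine what option-option model iteration computes under such termination conditions. In exact arithmetic its values always converge. With rational data and computable tie-breaking, the possible limits are precisely the left-computable real numbers.

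## 1 Introduction

Planners have long made distant goals tractable by assembling operators into macro-operators, and macro-operators into larger ones (Korf, 1985). In a Markov decision process (MDP), this role is played by *options*: policies that run until a termination condition is met (Sutton et al., 1999). The model of an option predicts where it will stop and what reward it will collect. Running one option after another corresponds to multiplying their models.

Most architectures arrange their options in a hierarchy, so that each is built only from those below it. Silver and Ciosek (2012) removed this restriction. Their algorithm, *option-option model iteration* (OOMI), maintains one model per subgoal and allows every model to be built from all of the others. They proved convergence when each option also optimises its termination condition. They further derived an optimality equation for $\beta$-options, whose termination condition is given, and remarked that OOMI extends to this case.

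However, the two cases differ in an important way. An option that chooses when to stop can imitate any option that it calls. An option with a given termination condition cannot, because a call may carry it through states in which it would have had to stop. What one option can achieve then depends on what the others choose to do, and each of them is pursuing a different subgoal.

In this paper we ask when these options can be simultaneously optimal, and what OOMI finds when it tries to make them so. We identify exactly which arrangements of deterministic termination conditions avoid computational hardness: those that already form a hierarchy. We then show that OOMI need not find a solution even in that case. Its values converge, but with only two subgoals their limit can be any left-computable real, including the halting probability of Chaitin (1975). A simple restriction on calls restores geometric convergence. None of these results affects the convergence theorem for optimised termination.

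Several lines of prior work bear on these questions. First, Dietterich (2000) introduced *recursive optimality*, in which each subtask is optimal given the subtasks that it calls. His task graphs are acyclic, so solutions can be constructed from the bottom up. We study the same condition when calls are unrestricted. Recursive reinforcement learning (Hahn et al., 2022) allows cyclic calls, but optimises a single objective. Second, stationary equilibria of turn-based stochastic games are PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Hansen and Nie (2025) proved this using the Pure-Circuit problem of Deligkas et al. (2022), which we also use. Our cycles of preferences resemble those of Griffin et al. (2002). In a game, control of each state is assigned by the rules. Here all options share the same actions and rewards, and control changes hands only when an option prefers to delegate. Our contribution is to characterise when a hard game can arise from this delegation. Third, Balaji et al. (2019) showed that value iteration can simulate counter programs. Our theorem on limits combines their idea with the stack encoding of Siegelmann and Sontag (1995). In value iteration the simulated computation is discounted away; we show that OOMI can preserve its output in the limit.

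## 2 Background

We consider a finite MDP with $n$ states $\mathcal S$, actions $\mathcal A$, and discount factor $0<\gamma<1$. The available actions may depend on the state; duplicating actions removes this dependence.

We use homogeneous coordinates (Sutton, 1995; Silver & Ciosek, 2012). A *model* $\mathbf M=(R,P)$ consists of a reward vector $R$ and a matrix $P$ of discounted transition probabilities. Models compose by

$$(R_1,P_1)(R_2,P_2)=(R_1+P_1R_2,\;P_1P_2).$$

The identity model is $\mathbf I=(0,I)$. We write $\mathbf{sM}$ for the row of $\mathbf M$ at state $s$, and refer to its transition entries as its *mass*. Each row of an action model has total mass $\gamma$. A *value model* $\mathbf V=(V,0)$ is identified with the function $V$, so that $\mathbf{sV}=V(s)$.

A termination condition $\beta(s)$ is the probability of stopping on arrival in $s$. The *termination model* $\mathbf E_\beta(\mathbf I,\mathbf M)$ has rows $\beta(s)\,\mathbf{sI}+(1-\beta(s))\,\mathbf{sM}$. For a fixed base set $\boldsymbol\Omega$ of option models, and a subgoal value model $\mathbf G$, the optimality equation for a $\beta$-option is

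$$\mathbf M=\operatorname*{argmax}_{\mathbf{OB}\,\mid\,\mathbf O\in\boldsymbol\Omega,\ \mathbf B=\mathbf E_\beta(\mathbf I,\mathbf M)}\mathbf{OBG},\tag{1}$$

where each row is maximised separately (Silver & Ciosek, 2012, Equation 20).

PPAD is the class of search problems for which finding a Nash equilibrium of a two-player matrix game is complete. In all complexity statements, the data are rational numbers written in binary.

## 3 Recursive Option Models

Informally, we take $m$ copies of Equation 1, and place the solution of each in the base set of all of them. We now make this precise.

### 3.1 Regions

Each option $g\in\{1,\dots,m\}$ has a subgoal value model $\mathbf G_g$ and a *region* $C_g\subseteq\mathcal S$. Its termination condition $\beta_g$ is 0 inside $C_g$ and 1 outside. As in Equation 1, an option makes its first decision before termination is tested.

We consider two conventions for the set $\mathcal I_g$ of states in which option $g$ can start. Under *global initiation*, $\mathcal I_g=\mathcal S$ for every $g$; this is the default of Silver and Ciosek. Under *local initiation*, $\mathcal I_g=C_g$ for every $g$. The *choices* at state $s$ are the primitive actions, together with all options $h$ such that $s\in\mathcal I_h$.

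### 3.2 Call Policies

A *call policy* $\pi$ specifies a distribution $\pi_g(s,\cdot)$ over choices, for every $g$ and $s\in\mathcal I_g$. When one option calls another, the callee runs until its own termination condition is met. The caller then tests its termination condition, and either stops or decides again. Callees are not interrupted, since this is the behaviour that a product of models describes.

A call policy is *grounded* if every chain of calls reaches a primitive action with probability 1. Each option then has a model $\mathbf M_g$, whose rows have mass at most $\gamma$ and no mass in $C_g$. Writing $\mathbf O_o$ for the model of choice $o$, we have

$$\mathbf{sM}_g=\sum_o\pi_g(s,o)\,\mathbf{sO}_o\,\mathbf E_{\beta_g}(\mathbf I,\mathbf M_g),\qquad s\in\mathcal I_g.\tag{2}$$

The *value* of option $g$ is $\mathbf V_g=\mathbf M_g\mathbf G_g$. Its *arrival value* is $\mathbf U_g=\mathbf E_{\beta_g}(\mathbf I,\mathbf M_g)\mathbf G_g$, which equals $V_g$ inside $C_g$ and $G_g$ outside. We say that choice $o$ is *worth* $\mathbf{sO}_o\mathbf U_g$ to option $g$ at state $s$.

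### 3.3 Solutions

An *$\varepsilon$-solution* is a grounded call policy such that

$$\mathbf{sO}_o\mathbf U_g\le V_g(s)+\varepsilon\tag{3}$$

for every option $g$, every $s\in\mathcal I_g$, and every choice $o$ at $s$. A *solution* is a 0-solution. In a solution, each option is optimal for its own subgoal over the base set $\mathcal A\cup\{\mathbf M_1,\dots,\mathbf M_m\}$.

Groundedness is essential. Without it, every option could call itself forever while claiming an arbitrarily large reward.

## 4 Simultaneous Model Equations

Two options *clash* if they can start in a common state, and neither of their regions contains the other. We first consider problems without a clash, and then all remaining cases. Proofs are given in the supplementary material.

### 4.1 Nested Regions

Under global initiation, there is no clash when the regions form a chain under inclusion. Under local initiation, there is no clash when any two regions are nested or disjoint, as with rooms, floors and buildings.

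**Theorem 1.** *Under either convention, if no two options clash, then there is a deterministic solution. One can be computed in time polynomial in the size of the input, which includes $m$ and $\gamma$.*

The solution is constructed from the largest region to the smallest. An option can imitate any callee whose region lies within its own, so only calls to larger regions can raise its value.

### 4.2 Clashing Regions

If options may randomise, then approximate solutions exist whether or not there is a clash.

**Proposition 2.** *Under either convention, an $\varepsilon$-solution exists for every $\varepsilon>0$. For fixed $\gamma$ and $\varepsilon$, with rewards and subgoal values in $[-1,1]$, the problem of finding one is in PPAD.*

We describe how regions overlap separately from the dynamics. The *pattern* of state $s$ is the set $\{g\mid s\in C_g\}$. A problem has *type* $\mathcal F$ if all of its patterns belong to the family $\mathcal F$. We say that $\mathcal F$ *permits a clash* if, for some $g$ and $h$, it has a pattern containing $g$ but not $h$, a pattern containing $h$ but not $g$, and, under local initiation, a pattern containing both. If $\mathcal F$ does not permit a clash, then Theorem 1 applies to every problem of type $\mathcal F$. Our main result covers every other family.

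**Theorem 3.** *For every rational $\gamma\in(0,1)$ there is an $\varepsilon_0>0$ with the following property. Fix either convention, a number of options $m$, and any family $\mathcal F$ that permits a clash. Consider problems of type $\mathcal F$ with discount factor $\gamma$, deterministic transitions, zero rewards, and subgoal values in $[0,1]$.*

*(a) For every fixed $\varepsilon\in(0,\varepsilon_0]$, finding an $\varepsilon$-solution is PPAD-complete.*

*(b) A deterministic solution need not exist, and deciding whether one exists is NP-hard.*

For example, two options in two disjoint rooms already give a hard type under global initiation, although the same type is tractable under local initiation. Two options that share one room, and each cover a further room of their own, give a hard type under both conventions. Table 1 summarises the dichotomy.

| Initiation | Regions | Deterministic solution | $\varepsilon$-solution |
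|---|---|---|---|
| Global | Form a chain | Always exists | Polynomial time |
| Global | Any other type | Existence is NP-hard | PPAD-complete |
| Local | Pairwise nested or disjoint | Always exists | Polynomial time |
| Local | Any other type | Existence is NP-hard | PPAD-complete |

*Table 1.* Worst-case complexity for fixed $\gamma$, bounded data, and a small constant $\varepsilon$.

## 5 Option-Option Model Iteration

OOMI stores models rather than call policies. It initialises every model to $\mathbf M_g^0=(V^-,0)$, where $V^-$ is a strict lower bound on the value of every policy. With given termination conditions, its update is

$$\mathbf{sM}_g^{k+1}=\mathbf{sO}_o^k\,\mathbf E_{\beta_g}(\mathbf I,\mathbf M_g^k),\qquad o\in\operatorname*{argmax}_{o'}\ \mathbf{sO}_{o'}^k\mathbf U_g^k.\tag{4}$$

The superscript $k$ indicates that the models from iteration $k$ are used.

### 5.1 Limits

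An option can always keep its current row by calling itself, so its value never decreases. However, the row may have been built from a version of another option that has since been replaced. The limit therefore depends on the whole history of the iteration.

A real number is *left-computable* if it is the limit of a computable non-decreasing sequence of rationals. This turns out to be the only constraint on the limit.

**Theorem 4.** *Suppose that Equation 4 is applied in exact arithmetic, with deterministic termination conditions.*

*(a) Each sequence $V_g^k(s)$ is non-decreasing and converges. If the data are rational and ties are broken computably, then the limit is left-computable.*

*(b) Every left-computable real is such a limit, under every tie-breaking rule, for some problem with rational data, $\gamma=1/2$, constant $V^-$, global initiation, and two options that do not clash.*

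*(c) No algorithm can approximate the limit to within 1 for all problems of the kind described in (b).*

In particular, there is a single finite MDP on which OOMI converges, but on which no computable function bounds the number of iterations needed to reach a given accuracy. Unlike Theorem 3, the construction uses stochastic transitions, and depends on comparing values whose difference tends to zero.

### 5.2 Restricted Calls

These effects disappear if no call can pass through the caller's termination states. Let $V_g^*$ be the optimal value of a $\beta_g$-option over primitive actions.

**Theorem 5.** *Under either convention, suppose that Equation 4 allows $g$ to call $h$ only when $C_h\subseteq C_g$, and that $V^-\le V_g^*$ on $\mathcal I_g$ for every $g$. Then, for all $s\in\mathcal I_g$,*

$$0\le V_g^*(s)-V_g^k(s)\le\gamma^k\max_{s'\in\mathcal I_g}\big(V_g^*(s')-V^-(s')\big).$$

This theorem allows arbitrary regions. It avoids the hardness in Theorem 3 by giving up any value that could be gained from the excluded calls.

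## 6 Illustrative Examples

We illustrate the behaviour of OOMI on two small problems. Both have deterministic transitions, zero rewards, global initiation, and $V^-=-1$.

In the *fork* problem, there are two paths from $s$. One reaches an absorbing state $z$ in two steps; the other reaches an absorbing state $z'$ in three. Option 1 stops only at $z$ and $z'$, and has subgoal value 1 at $z'$. Option 2 stops everywhere, and has subgoal value 1 at $z$. All other subgoal values are zero. In any solution, option 1 goes to $z'$, and so $V_2(s)=0$. But at iteration 2, the row of option 1 leads to $z$, because the longer path is not yet complete. Option 2 copies this row at iteration 3 and keeps it. Its value converges to $\gamma^2$, which it attains in no solution.

The *chain* problem shows that Theorem 4(a) needs deterministic termination. There is one action, leading along $s\to y\to y'\to z$, where $z$ is absorbing. There is one option, with $\beta(y)=1/2$, $\beta(y')=3/5$ and $\beta(z)=1$. Its subgoal value is 1 at $y'$ and zero elsewhere. From iteration 2 onwards, the rows at $y$ and $y'$ are the fixed rows obtained by following the action.

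Let $(a,c)$ be the undiscounted probabilities that the row at $s$ stops at $y$ and at $y'$. Choosing the action gives $(1/2,\,3/10)$. A self-call maps $(a,c)$ to $\big(a/2,\ \tfrac35(c+a/2)\big)$. Repeated self-calls drive $c$ to zero, and the reward component is never positive, so the action is eventually chosen. One self-call then raises $c$ to $0.33$, but a second would lower it to $0.273$, so the action is chosen again. The value alternates forever between $0.30\gamma^2$ and $0.33\gamma^2$.

## 7 Conclusion

When options choose their own termination conditions, compositional planning needs no hierarchy. We have shown that the need returns when deterministic termination conditions are given. If the regions are suitably nested, the options can be solved one at a time. Every other pattern of overlap allows them to encode a hard equilibrium problem. OOMI converges regardless, because it retains superseded models, but its limit need not be a solution or even a computable number. Restricting each option to callees within its own region recovers the guarantee of value iteration. We have not classified stochastic termination conditions, for which even a single option can oscillate.

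## References

Balaji, N., Kiefer, S., Novotný, P., Pérez, G., and Shirmohammadi, M. On the complexity of value iteration. In *ICALP*, 2019.

Chaitin, G. A theory of program size formally identical to information theory. *Journal of the ACM*, 22(3), 1975.

Chvátal, V. On the computational complexity of finding a kernel. Report CRM-300, Université de Montréal, 1973.

Daskalakis, C., Golowich, N., and Zhang, K. The complexity of Markov equilibrium in stochastic games. In *COLT*, 2023.

Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*, 2022.

Dietterich, T. Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research*, 13:227–303, 2000.

Etessami, K. and Yannakakis, M. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6), 2010.

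Griffin, T., Shepherd, F., and Wilfong, G. The stable paths problem and interdomain routing. *IEEE/ACM Transactions on Networking*, 10(2), 2002.

Hahn, E., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., and Wojtczak, D. Recursive reinforcement learning. In *NeurIPS*, 2022.

Hansen, K. and Nie, X. On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv:2510.11550, 2025.

Jin, Y., Muthukumar, V., and Sidford, A. The complexity of infinite-horizon general-sum stochastic games. In *ITCS*, 2023.

Korf, R. *Learning to Solve Problems by Searching for Macro-Operators*. Pitman, 1985.

Ng, A., Harada, D., and Russell, S. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

Siegelmann, H. and Sontag, E. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1), 1995.

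Silver, D. and Ciosek, K. Compositional planning using optimal option models. In *ICML*, 2012.

Sutton, R. TD models: Modeling the world at a mixture of time scales. In *ICML*, 1995.

Sutton, R., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211, 1999.

---

# Supplementary Material

## A Proof of Theorem 1

Number the options so that $|C_1|\ge\dots\ge|C_m|$. If $g<h$ and the two options can start in a common state, then $C_h\subseteq C_g$, and hence $\mathcal I_h\subseteq\mathcal I_g$.

For $g=1,\dots,m$, let $\pi_g$ be a deterministic optimal policy for subgoal $g$ over the actions and the available options of smaller index. The models of these choices are already fixed, and their rows have mass at most $\gamma$. This is therefore an ordinary discounted problem, which can be solved by linear programming. Calls decrease the index, so $\pi$ is grounded.

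Fix $g$. We must verify Equation 3 with $\varepsilon=0$. It holds by construction for actions and for options $h<g$. It holds for $h=g$ because $\mathbf M_g\mathbf U_g=\mathbf M_g\mathbf G_g$.

Now let $h>g$ share an initiation state with $g$, and assume that the inequality holds for all options before $h$. For a function $X$ on $\mathcal I_h$, let $\bar X$ equal $X$ inside $C_h$ and $U_g$ outside. Define

$$(TX)(s)=\mathbf{sO}_{\pi_h(s)}\bar{\mathbf X}.$$

This is a monotone $\gamma$-contraction, and by Equation 2 its fixed point is $\mathbf M_h\mathbf U_g$. Since $C_h\subseteq C_g$, taking $X=V_g$ gives $\bar X=U_g$. Option $h$ chooses only actions and earlier options, so $TV_g\le V_g$ by the induction hypothesis. Iterating $T$ gives $\mathbf M_h\mathbf U_g\le V_g$ on $\mathcal I_h$, as required.

It remains to bound the size of the numbers. Every call made by $\pi$ is to an option whose region contains the caller's. When the callee stops, all of its callers therefore stop too. Execution is thus a Markov chain on at most $nm$ pairs of an option and a state, with transition probabilities taken from the input. Each column of each model solves a discounted linear system on this chain, and so has polynomial size. All $m$ linear programs therefore have polynomial size. ∎

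## B Proof of Proposition 2

By rescaling, assume that rewards and subgoal values lie in $[-1,1]$. We may also assume that $\varepsilon\le1$ is rational. Every return, including the subgoal value, has magnitude at most $H=1/(1-\gamma)$. Fix one action at each state, and let $\Pi_\delta$ be the set of call policies that always give this action probability at least $\delta=\varepsilon/(8H)$. This set is a product of simplices, and all of its members are grounded.

Let $Q_\pi(g,s,o)=\mathbf{sO}_o\mathbf U_g$. This is the expected return of a run of $g$ from $s$ whose first decision is $o$. Define $\tilde Q_\pi$ by cutting off each run after $N$ decisions, counting decisions at all depths. Every decision after the first is an action with probability at least $\delta$, so

$$|Q_\pi-\tilde Q_\pi|\le H\big(1-\delta(1-\gamma)\big)^{N-1}.$$

Choose $N$, depending only on $\gamma$ and $\varepsilon$, to make this at most $\varepsilon/8$. Then $\tilde Q_\pi$ is a polynomial in $\pi$ of constant degree, which can be written down in polynomial time by enumerating runs.

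Let $F(\pi)$ be the Euclidean projection of $\pi+\tilde Q_\pi$ onto $\Pi_\delta$. This map is computable in polynomial time and has a polynomially bounded Lipschitz constant. It has a fixed point by Brouwer's theorem. For maps with these two properties, finding $\pi$ with $\|F(\pi)-\pi\|_\infty\le\eta$ is in PPAD (Etessami & Yannakakis, 2010, Proposition 2.2).

Let $d$ be the largest number of choices at a state, and take $\eta=\varepsilon/(8+4dH)$. Consider the simplex for one pair $(g,s)$, and write $\pi'=F(\pi)$. Every $\mu$ in this simplex satisfies the projection inequality $\langle\pi+\tilde Q_\pi-\pi',\,\mu-\pi'\rangle\le0$. Hence

$$\langle\tilde Q_\pi,\,\mu-\pi\rangle\le(2+dH)\eta=\varepsilon/4.$$

Let $\mu$ place probability $1-\delta$ on a maximiser of $Q_\pi$, and the rest on the fixed action. Then

$$\max_oQ_\pi(g,s,o)-V_g(s)\le2\delta H+2(\varepsilon/8)+\varepsilon/4<\varepsilon.\qquad∎$$

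## C Proof of Theorem 3

Membership in PPAD follows from Proposition 2. For hardness, number the options so that $\mathcal F$ permits a clash between options 1 and 2, and fix the two or three patterns that witness it. A *1-state* has the pattern containing 1 but not 2, and a *2-state* has the pattern containing 2 but not 1. Under local initiation, a *shared state* has the pattern containing both. We use no other patterns, so $C_1\cup C_2=\mathcal S$.

### C.1 Networks

A *network* is a finite set of nodes. Each node $v$ has an *owner* $g\in\{1,2\}$; the other of these two options is its *rival* $h$. The node also has a set of *inputs*, which are nodes owned by $h$, a *threshold* $t_v$, and a *signal* $a_v$. Let $\kappa=\gamma^6$. All thresholds and signals lie in $[\kappa^2/3,\,1]$.

For each node $v$, the MDP contains:

- a state $s_v$, which is an $h$-state under global initiation and a shared state under local initiation;
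- $g$-states $y_v$ and $z'_v$, and a $g$-state $e_{vu}$ for each input $u$;
- an $h$-state $z_v$.

The following deterministic actions are called *moves*:

$$s_v\to y_v\to z_v\rightleftarrows z'_v,\qquad s_v\to e_{vu}\to s_u.$$

Moving from $s_v$ to $y_v$ is *keeping*, and moving to $e_{vu}$ is *passing* to $u$. There is also one absorbing *sink* for each of the two or three patterns. Every other state has a *quit* action leading to each sink.

The states $z_v$ and $z'_v$ are *prize states*, with

$$G_g(z_v)=\gamma^3t_v,\qquad G_h(z'_v)=a_v.$$

All other values of $G_1$ and $G_2$ are zero. For every option $j>2$, $G_j$ is 1 on the sinks and zero elsewhere. All values therefore lie in $[0,1]$.

We call $s_v$ and $e_{vu}$ *junctions*. A pair $(i,s)$ with $i\in\{1,2\}$ is *relevant* if $s$ is a junction in $\mathcal I_i$, or a non-sink state in $C_i$. For the rival at a junction, the *regular* choice is to call the owner. For every other relevant pair, the regular choices are the moves.

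### C.2 Network Equations

Fix an $\varepsilon$-solution. Throughout, $\varepsilon$ is sufficiently small, and all constants, including those in $O(\varepsilon)$, depend only on $\gamma$. Errors in rows are measured in $\ell_1$.

A self-call returns outside the caller's region, so it merely redraws the decision. We remove self-calls by conditioning each $\pi_i(s,\cdot)$ on the other choices. This is possible by groundedness, and it changes no model. We will repeatedly use one consequence of Equations 2 and 3:

> (∗) The choices that are worth at least $c$ less than the best choice have total probability at most $\varepsilon/c$.

**Lemma 6.** *At every relevant pair, the choice is regular with probability $1-O(\varepsilon)$. Let $x_v$ and $x_{vu}$ be the probabilities that the owner $g$ of $v$ keeps and passes to $u$. Put $p_v=V_g(s_v)/\gamma^5$ and $q_v=V_h(s_v)/\gamma^3$. Then*

$$p_v=x_vt_v+\sum_ux_{vu}q_u+O(\varepsilon),\qquad q_v=x_va_v+\kappa\sum_ux_{vu}p_u+O(\varepsilon).\tag{5}$$

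*Keeping is worth $\gamma^5t_v+O(\varepsilon)$ to the owner, and passing to $u$ is worth $\gamma^5q_u+O(\varepsilon)$.*

*Proof.* **Step 1: every relevant pair has value at least a positive constant.** At $y_v$, $z_v$ and $z'_v$, the move immediately reaches a prize state that pays the relevant option, so the claim follows from Equation 3. It then follows for the owner at $s_v$, which can keep.

Suppose that the owner has value at least $c$ at a junction. Its row then has mass at least $c$ on prize states. These lie in the rival's region, where we have already bounded the rival's value from below. Calling the owner is therefore worth a positive constant to the rival.

This proves the claim for the rival at every $s_u$. It follows for the owner at $e_{vu}$, which is the rival at $s_u$ and continues there. Applying the previous paragraph once more gives the claim for the rival at $e_{vu}$, when that pair is relevant.

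**Step 2: bad choices are rare.** At a relevant pair, call the following choices *bad*.

1. Quitting. This is worth zero.
2. Calling an option $j>2$. If some sink lies outside $C_j$, then $V_j(s)\ge\gamma-\varepsilon$, so the row of $j$ has mass at most $\varepsilon$ off the sinks. Otherwise $C_j=\mathcal S$, and the row is zero. In either case the call is worth at most $\varepsilon$.
3. A move by the rival at a junction. The rival stops immediately with value zero.
4. Calling the other of options 1 and 2 at $y_v$, $z_v$ or $z'_v$. The move reaches the caller's only accessible prize in one step. The callee does not stop there, so after a call this prize takes at least three steps to collect. The call is worth at most $\gamma^2$ times as much as the move.

By Step 1 and (∗), bad choices have total probability $O(\varepsilon)$. The only remaining irregular choice is a call from the owner to the rival at a junction.

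**Step 3: every relevant row has mass $O(\varepsilon)$ outside the prize states.** Run option $i$ from a relevant pair, and consider only the decisions of this outermost invocation. Each is made at a relevant pair, or in a sink within $C_i$, from which the option never stops. A move that is not bad leads into $C_i$ or to a prize state. A call to the other of options 1 and 2 can only return in $C_i$, because $C_1\cup C_2=\mathcal S$. The option can therefore stop outside the prize states only directly after a bad choice. At least $r$ steps precede decision number $r=0,1,\dots$, so the mass in question is at most $\sum_r\gamma^rO(\varepsilon)=O(\varepsilon)$.

**Step 4: the owner rarely calls the rival.** Let $J$ be the matrix that exchanges $z_v$ with $z'_v$ for every $v$, and is zero on all other states. At a junction $s$ where both options can start, let $\rho$ and $\sigma$ be the transition rows of the owner $g$ and the rival $h$.

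Up to an error of $O(\varepsilon)$, the rival calls the owner, regains control in a prize state, moves once, and stops. Thus

$$\sigma=\gamma\rho J+O(\varepsilon).\tag{6}$$

If $z$ is a prize state in $C_h$, then $U_g$ takes the value $\gamma G_g(z)+O(\varepsilon)$ at its partner. Calling the rival is therefore worth

$$\sigma U_g=\gamma^2\rho G_g+O(\varepsilon)=\gamma^2V_g(s)+O(\varepsilon).$$

By Step 1 and (∗), this call has probability $O(\varepsilon)$.

**Step 5: the equations.** Write $\rho_v$ and $\sigma_v$ for the rows at $s_v$. Regular choices now have probability $1-O(\varepsilon)$ at every relevant pair. Keeping therefore produces the row $\gamma^2\mathbf z_v+O(\varepsilon)$, and passing to $u$ produces $\gamma^2\sigma_u+O(\varepsilon)$. This gives the stated worths. Averaging these rows, and then applying Equation 6 twice together with Step 3,

$$\rho_v=\gamma^2x_v\mathbf z_v+\gamma^2\sum_ux_{vu}\sigma_u+O(\varepsilon),$$

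$$\sigma_v=\gamma^3x_v\mathbf z'_v+\gamma^4\sum_ux_{vu}\rho_u+O(\varepsilon).$$

Multiplying by $G_g$ and $G_h$ respectively gives Equation 5. ∎

Let $\bar p=\max_v p_v$ and $\bar q=\max_v q_v$. Equation 5 gives $\bar p\le\max(1,\bar q)+O(\varepsilon)$ and $\bar q\le\max(1,\kappa\bar p)+O(\varepsilon)$. Since $\kappa<1$, both are at most $1+O(\varepsilon)$. Equation 3 also gives $p_v\ge t_v-O(\varepsilon)$.

Define the *input level* of $v$ to be the largest $q_u$ over its inputs, or zero if there are none. By Lemma 6 and (∗), each node acts as a switch:

- If the input level is below $t_v$ by a constant, then $x_v=1-O(\varepsilon)$ and $q_v=a_v+O(\varepsilon)$.
- If the input level is above $t_v$ by a constant, then $x_v=O(\varepsilon)$, and $q_v$ is within $O(\varepsilon)$ of the interval $[\kappa\min_ut_u,\ \kappa]$, where $u$ ranges over the inputs.

### C.3 Gates

Let $\theta_i=\kappa+i(1-\kappa)/6$. A *gate* with threshold $\theta\in\{\theta_2,\theta_4\}$ consists of four nodes. The inputs of the first node are last nodes of gates. Each later node has the preceding node as its only input. Table 2 gives their parameters, together with the behaviour obtained by applying the switching rule to each node in turn.

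| Node | Owner | $t$ | $a$ | Input level below $\theta$ | Input level above $\theta$ |
|---|---|---|---|---|---|
| 1 | 1 | $\theta$ | $1$ | keeps, $q=1$ | passes, $q\le\kappa$ |
| 2 | 2 | $\theta_3$ | $\kappa^2/3$ | passes, $q\ge\kappa^2$ | keeps, $q=\kappa^2/3$ |
| 3 | 1 | $2\kappa^2/3$ | $1$ | passes, $q\le\kappa$ | keeps, $q=1$ |
| 4 | 2 | $\theta_3$ | $1$ | keeps, $q=1$ | passes, $q\le\kappa$ |

*Table 2.* Behaviour of a gate, up to $O(\varepsilon)$, when the input level of its first node differs from $\theta$ by a constant.

We read a gate from the probability $x$ that its last node keeps. It reads 0 if $x\le1/6$, 1 if $x\ge\theta_5$, and $\bot$ otherwise. This can be computed directly from the call policy. By Equation 5, the last node satisfies

$$x-O(\varepsilon)\le q\le x+\kappa(1-x)+O(\varepsilon).$$

So a reading of 0 implies $q\le\theta_1+O(\varepsilon)$, and a reading of 1 implies $q\ge\theta_5-O(\varepsilon)$. By Table 2, a gate with either threshold reads 1 if all of its input gates read 0, and reads 0 if any of them reads 1.

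### C.4 Approximate Solutions

An instance of *Pure-Circuit* is a set of variables, each of which is an output of exactly one constraint. The task is to assign values in $\{0,1,\bot\}$ that satisfy every constraint. There are two kinds:

- NOR, with inputs $u,v$ and output $w$. If both inputs are 0 then $w=1$. If either input is 1 then $w=0$.
- PURIFY, with input $u$ and outputs $v,w$. At least one output lies in $\{0,1\}$. If $u\in\{0,1\}$ then both outputs equal $u$.

This problem is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

We represent each variable by a gate with threshold $\theta_2$. For a NOR constraint, the gates of $u$ and $v$ are the inputs of the gate of $w$. The readings satisfy this constraint by Section C.3.

For a PURIFY constraint, the gate of $u$ is the only input of two auxiliary gates, with thresholds $\theta_2$ and $\theta_4$. These are the only inputs of the gates of $v$ and $w$ respectively. If $u$ reads 0 or 1, then it is negated twice along each branch, so both outputs equal $u$. In all cases, the common input level of the auxiliary gates is at least $(1-\kappa)/6$ away from one of their two thresholds. That gate reads 0 or 1, and hence so does the output that follows it.

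The MDP has polynomial size, and the readings of any $\varepsilon$-solution solve the Pure-Circuit instance. This proves (a).

### C.5 Deterministic Solutions

A *kernel* of a directed graph is a set that contains a vertex exactly when it contains none of that vertex's out-neighbours. Deciding whether a kernel exists is NP-complete (Chvátal, 1973). Given a graph, we create a gate with threshold $\theta_2$ for each vertex, whose inputs are the gates of its out-neighbours. In a deterministic solution every gate reads 0 or 1. By Section C.3, those that read 1 form a kernel.

Conversely, suppose that a kernel is given, and define a deterministic call policy as follows.

- Every relevant pair makes a regular choice.
- Gates in the kernel follow the "below" column of Table 2. The others follow the "above" column, with the first node passing to a gate in the kernel.
- In all other non-sink states where they can start, options 1 and 2 take the unique move.
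- Each option $j>2$ quits, choosing a sink outside $C_j$ if there is one.
- In a sink, every option takes the only action.

This policy is grounded. The row calculations in Steps 4 and 5 hold for it without error terms. Hence so do Equation 5, the bounds $p,q\le1$, and the values of $q$ in Table 2. These values show that every owner makes a best move at $s_v$.

At a junction, calling the rival is worth $\gamma^2$ times the owner's value, and every bad choice is worth zero. From $y_v$, $z_v$ and $z'_v$, each of options 1 and 2 collects its only accessible prize as early as possible. Outside the sinks, an option $j>2$ obtains the largest possible value $\gamma$, unless it can never stop, in which case every choice is worth zero. In a sink, no call improves on the action. Finally, a self-call is always worth exactly the caller's value. The policy is therefore a solution.

Thus a deterministic solution exists if and only if the graph has a kernel. A directed triangle has none. This proves (b). ∎

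## D Proof of Theorem 4

### D.1 Convergence

By induction on Equation 4, $\mathbf M_g^k$ has no mass in $C_g$. A self-call is therefore worth $V_g^k(s)$, and so $V_g^{k+1}(s)\ge V_g^k(s)$.

Choose a constant $K$ that bounds $V^-$ and all subgoal values from above, and such that $(1-\gamma)K$ bounds all rewards. Let $\mathbf K$ be the corresponding value model. The property $\mathbf{MK}\le\mathbf K$ holds for the action models, for $\mathbf I$, and for the initial models. It is preserved by composition and by selecting rows. Hence $V_g^k\le K$, and the values converge. With rational data and computable tie-breaking, they form a computable sequence of rationals. This proves (a).

### D.2 Stack Machines

A *stack machine* has finitely many control states, and finitely many stacks over the symbols $\{0,\dots,B-1\}$, where $B\ge2$. Each stack is padded below with zeros. At each step, the machine reads its control state and top symbols. It then changes its control state, and pushes, pops or leaves each stack. Every control state has an output in $D=\{0,1,2,3,8\}$, so a run produces a sequence $b_0,b_1,\dots$ in $D$. These machines can simulate Turing machines.

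**Lemma 7.** *For every stack machine there is a zero-reward MDP with rational probabilities and $\gamma=1/2$, a state $c(b)$ for each $b\in D$, and a rational initial value function $W^0$ with entries in $[-4,-3]$, with the following property. If $W^k$ is the result of $k$ steps of value iteration, then $b_k$ is the unique maximiser of $W^k(c(b))$ over $b\in D$.*

*Proof.* Following Siegelmann and Sontag (1995), we encode a stack $a_1a_2\dots$, read from the top, by a number with gaps between its possible digits:

$$\xi=\sum_i2a_i(2B)^{-i}\in[0,1).$$

Then $2B\xi\in[2a_1,2a_1+1)$. Pushing $a$ gives $(\xi+2a)/(2B)$, and popping $a$ gives $2B\xi-2a$. The penalty

$$\max(0,\ 2a-2B\xi,\ 2B\xi-2a-1)$$

is zero if the top symbol is $a$, and is at least 1 otherwise.

Encode a configuration as a vector $y\in[0,1]^d$. Its coordinates are the constant 1, an indicator for each control state, an indicator for each output, and the stack encodings. Let $\tau$ be a possible reading, consisting of a control state and a top symbol for each stack. Define $\mu_\tau(y)$ as one minus the indicator of that control state, plus the penalties for those symbols. This is zero for the true reading, and at least 1 for every other.

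Under reading $\tau$, coordinate $i$ of the next configuration is an affine function $L_{\tau i}(y)$. It is non-negative if $\tau$ is the true reading, and is at most $2B$ for every $\tau$. The next configuration is therefore $F(y)$, where

$$F_i(y)=\max_\tau\big(L_{\tau i}(y)-2B\mu_\tau(y)\big).$$

We write all constant terms as multiples of the constant coordinate. This makes $F$ positively homogeneous on $\mathbb R^d$.

We next remove subtraction by using a common offset, as in Balaji et al. (2019). Consider functions $f-f'$, where $f$ and $f'$ are maxima of finitely many rational linear forms. This class is closed under rational linear combinations. It is also closed under maxima, because

$$\max(f-f',\ \tilde f-\tilde f')=\max(f+\tilde f',\ \tilde f+f')-(f'+\tilde f').$$

It therefore contains every $F_i$. Taking $f_0$ to be the sum of the subtracted parts, we can write $F_i=f_i-f_0$, where each of $f_0,\dots,f_d$ is a maximum of finitely many rational linear forms.

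The MDP has states $c_0,\dots,c_d$. For each form $\sum_{j\ge1}\ell_jy_j$ in $f_i$, put $\ell_0=-\sum_{j\ge1}\ell_j$. Give $c_i$ an action that leads to $c_j$ with probability $1/(d+1)+\lambda\ell_j$. Here $\lambda>0$ is one rational constant, small enough that all of these numbers are positive.

Let $\Delta^k_j=W^k(c_j)-W^k(c_0)$, and let $\bar W^k$ be the mean of $W^k$. Value iteration gives

$$W^{k+1}(c_i)=\tfrac12\big(\bar W^k+\lambda f_i(\Delta^k)\big),\qquad\text{so}\qquad\Delta^{k+1}=\tfrac\lambda2F(\Delta^k).$$

Let $y^k$ be the configuration at step $k$. Set $W^0(c_0)=-4$ and $W^0(c_j)=-4+y^0_j$. By homogeneity, $\Delta^k=(\lambda/2)^ky^k$. We take $c(b)$ to be the state corresponding to the indicator of output $b$. ∎

### D.3 Recording the Output

Extend this MDP with a state $s_0$, and an absorbing state $z_b$ for each $b\in D$. At $s_0$ there is one action for each $b\in D$. It remains in $s_0$ with probability $1/2$, and leads to $z_b$ and to $c(b)$ with probability $1/4$ each. All rewards are zero. There are two options:

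- Option 1 has region $C_1=\{s_0,c_0,\dots,c_d\}$, and $G_1=0$.
- Option 2 has region $C_2=\emptyset$, with $G_2(z_b)=2b$ and $G_2=-6$ elsewhere.

Extend $W^0$ by the value $-4$ on the new states, and set $V^-=W^0$. Every policy has value zero, so this is a strict lower bound. Extend the iteration to $s_0$ by

$$W^{k+1}(s_0)=\tfrac14W^k(s_0)+\tfrac18\max_bW^k(c(b)).$$

On $C_1$, the sequence $W^k$ is now value iteration for option 1 over primitive actions. We have $W^1\ge-2>-3\ge W^0$ on $C_1$, and every action there remains in $C_1$ with positive probability. By induction, $W^k$ is strictly increasing at every state of $C_1$. It converges to zero.

We claim that $V_1^k=W^k$ on $C_1$, and that each new row of option 1 on $C_1$ is a greedy action followed by $\mathbf E_{\beta_1}(\mathbf I,\mathbf M_1^k)$. Suppose that this holds up to iteration $k$. Since $C_2$ is empty, $\mathbf{sM}_2^k$ is either the row of an action, or equals $\mathbf{sM}_1^j$ for some $j\le k$. Any call by option 1 therefore either duplicates an action, or is worth $W^j(s)<W^{k+1}(s)$. This proves the claim, for every tie-breaking rule.

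By Lemma 7, the greedy action at $s_0$ is $b_k$. The rows of option 1 at the states $c_i$ have no mass, and its reward component at $s_0$ is $W^k(s_0)$. Hence

$$\mathbf s_0\mathbf M_1^k\mathbf G_2=W^k(s_0)+w_k,\qquad w_0=0,\quad w_{k+1}=\frac{w_k+b_k}4.$$

Note that $0\le w_k\le3$. Option 2 retains the best row that it has been offered. Actions at $s_0$ are worth $b/4-9/4<0$ to it, whereas $W^k(s_0)\to0$. Therefore

$$\lim_kV_2^k(s_0)=\sup_k\big(W^k(s_0)+w_k\big).\tag{7}$$

### D.4 Choosing the Machine

Let $\alpha\in(0,1)$ be the limit of a computable non-decreasing sequence of rationals $\alpha_j$. Put $n_j=\lfloor4^j\alpha_j\rfloor-3$, and choose $j_0$ so that $0\le n_j<4^j$ for all $j\ge j_0$.

For $j=j_0,j_0+1,\dots$, the machine does the following. While outputting zeros, it computes the $j$ base-4 digits of $n_j$ and places them on a stack, above a marker. It then outputs these digits on consecutive steps, least significant first, followed immediately by an 8.

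If $w$ is the value before a block of digits, then the value after the block is

$$(w+n_j)4^{-j}\in[n_j4^{-j},\ \alpha].$$

After the subsequent 8, the value is at most $2+\alpha/4$, and it tends to this bound as $j\to\infty$. After any other output, it is at most $3/2$. Since $W^k(s_0)$ increases to zero, Equation 7 gives the limit $2+\alpha/4$.

Finally, we apply a shaping potential $\Phi$ (Ng et al., 1999). Replace every action, subgoal and initial model $(R,P)$ by $(R+\Phi-P\Phi,\,P)$. This transformation fixes $\mathbf I$, and commutes with composition and with selecting rows. It adds $\Phi(s)$ to every policy value and every worth at $s$, so it changes no decision. For a rational $r$, take $\Phi=r-4-V^-$. The initial value function becomes constant, and the limit at $s_0$ becomes $r+2+\alpha/4$. Every left-computable real has this form, which proves (b).

For (c), take a machine that outputs zeros while simulating a given program, and outputs 8 forever if the program halts. Equation 7 gives the limit $8/3$ if the program halts, and 0 otherwise. Shaping with $r=0$ preserves these limits. The construction is effective, so an approximation to within 1 would decide the halting problem. ∎

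## E Proof of Theorem 5

Fix $g$, and let $U_g^*$ equal $V_g^*$ inside $C_g$ and $G_g$ outside. We show by induction on $k$ that

$$\mathbf{sM}_h^k\mathbf U_g^*\le V_g^*(s)\qquad\text{whenever }C_h\subseteq C_g\text{ and }s\in\mathcal I_h.\tag{8}$$

For $k=0$, this is the assumption on $V^-$. Suppose that it holds for $k$. Since $U_g^*=V_g^*$ on $C_h$, we have $\mathbf E_{\beta_h}(\mathbf I,\mathbf M_h^k)\mathbf U_g^*\le\mathbf U_g^*$. Thus

$$\mathbf{sM}_h^{k+1}\mathbf U_g^*\le\mathbf{sO}_o^k\mathbf U_g^*,$$

where $o$ is the choice made by $h$. If $o$ is an action, the right-hand side is at most $V_g^*(s)$ by the Bellman equation. If $o$ is an option, then $C_o\subseteq C_h\subseteq C_g$, and the induction hypothesis applies. This proves Equation 8. Taking $h=g$, and recalling that $\mathbf M_g^k$ has no mass in $C_g$, gives $V_g^k\le V_g^*$.

For the other direction, let $T_g$ be the Bellman operator for option $g$ over primitive actions. It is a monotone $\gamma$-contraction with fixed point $V_g^*$. Actions are always among the choices, so $V_g^{k+1}\ge T_gV_g^k$. Hence $V_g^k\ge T_g^kV^-$, and the bound follows. ∎
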